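\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Ev}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\begin{document}
\parskip=6pt

\title{\sc On Admissibility under Generalized Progressive Hybrid Censoring: two competing risks are exceptional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Koley and Kundu (\textit{Metrika}, 80, 401-426, 2017) studied exponential competing risks under generalized progressive hybrid censoring. They restricted attention to two causes of failure, and found in simulations that Bayes estimators of the mean lifetimes had smaller mean squared errors than the maximum likelihood estimators (MLEs). We ask whether the MLEs can be beaten at all parameter values, and whether the number $r$ of causes matters. We prove that, for every censoring scheme, the vector of MLEs is admissible under squared error loss if and only if $r=2$. This follows from a complete description of the admissible Bayes estimators under Beta-Gamma priors. We then ask for an improvement which, like the MLEs, can be computed without knowing the scheme. Such an improvement exists if and only if $r=1$ or $r\ge5$, and we give it explicitly. Thus with three or four causes the MLEs can be improved under each scheme, but no estimator obeying the likelihood principle improves on them under all schemes.
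\end{abstract}

\noindent{\sc Key Words and Phrases:} Competing risk; generalized progressive hybrid censoring; admissibility; Beta-Gamma prior; Stein effect; likelihood principle.

\noindent{\sc AMS Subject Classifications:} 62C15, 62N01, 62N02.

\section{\sc Introduction}

A unit on a life test is often exposed to several causes of failure, and the experimenter wishes to estimate the mean lifetime associated with each cause. The simplest model, going back to Cox \cite{cox}, attaches an independent exponential lifetime to every cause. Only the smallest of these lifetimes and its cause are recorded. The maximum likelihood estimator (MLE) of a mean lifetime is then the total time on test divided by the number of failures from that cause.

Such tests are usually censored. The hybrid scheme of Epstein \cite{epstein} stops at a given failure or at a given time, whichever comes first. Progressive schemes allow units to be withdrawn along the way, see Balakrishnan and Cramer \cite{BC}, and Kundu and Joarder \cite{KJ} combined the two ideas. Their scheme may produce no failure at all. Cho, Sun and Lee \cite{cho} therefore proposed generalized progressive hybrid censoring, in which the number of failures always lies between two prefixed integers $k$ and $m$. Exact distribution theory for one cause is given in \cite{cho} and by G\'orny and Cramer \cite{GC}. For recent work on the choice of the scheme, see Das, Sen and Prajapati \cite{DSP}.

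Koley and Kundu \cite{KK} brought competing risks into this scheme, taking two causes for the sake of brevity. They derived the exact distributions of the MLEs, and the Bayes estimators under the Beta-Gamma prior of Pe\~na and Gupta \cite{PG}. They also noticed that one improper prior of this family reproduces the MLEs. From simulations with a prior centred at the true value they concluded in favour of the Bayes estimators. A similar analysis for another scheme is in \cite{KKG}.

It is natural to ask whether any estimator is better than the MLEs at every parameter value, and whether two causes are representative. As far as we know, these questions have not been considered. The closest admissibility result we know for censored data, due to Meeden et al.\ \cite{MGSV}, concerns nonparametric MLEs such as the Kaplan-Meier estimator. For uncensored data there is a large literature, beginning with Stein \cite{stein}, in which a standard estimator becomes inadmissible from some dimension onwards. See Clevenson and Zidek \cite{CZ}, Hwang \cite{hwang} and Stoltenberg and Hjort \cite{SH} for Poisson means, and Berger \cite{berger} for gamma scale parameters. These papers deal with independent observations. Here the counts are dependent, and they share a random exposure time whose distribution depends on all the parameters.

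In this paper we answer both questions for any number $r$ of causes and for every scheme. We call an estimator \emph{scheme-free} if it depends on the experiment only through the likelihood function. For the vector of MLEs under squared error loss the results are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $r=1$ & $r=2$ & $r=3,4$ & $r\ge5$\\
\hline
Can be improved under a given scheme & yes & no & yes & yes\\
One scheme-free improvement for all schemes & yes & no & no & yes\\
\hline
\end{tabular}
\end{center}
Several of our tools are classical. The admissibility proof ends with the differential inequality of Karlin \cite{karlin}. The negative result for $r=3,4$ uses an energy argument in the spirit of Stein \cite{stein} and Brown \cite{brown}. The form of the estimator for $r\ge5$ is suggested by the solutions of differential and difference inequalities in \cite{berger,hwang}. The main new tool is a moment inequality for the total time on test which holds uniformly over all schemes (Lemma \ref{L3}).

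The paper proceeds as follows. Section 2 fixes the notation and the model. Section 3 determines the admissible Bayes estimators, and Section 4 treats scheme-free improvements. Section 5 considers the risk conditional on the existence of all the MLEs, and Section 6 concludes. The proofs of the theorems are in the Appendix.

\section{\sc Notations, Model and Estimators}

\subsection{\sc Notations}
\begin{eqnarray*}
r: && \hbox{number of causes of failure, } r\ge1.\\
\theta_i: && \hbox{mean of the latent lifetime for cause } i,\ \ i=1,\ldots,r.\\
\lambda_i,\ \lambda,\ p_i: && \lambda_i=1/\theta_i,\quad \lambda=\lambda_1+\cdots+\lambda_r,\quad p_i=\lambda_i/\lambda.\\
Z_v: && \hbox{$v$-th progressively censored failure time},\ 1\le v\le m;\ \ Z_0=0.\\
\gamma_v= && n-\textstyle\sum_{u<v}(1+R_u),\ \hbox{ so that } n=\gamma_1>\cdots>\gamma_{m+1}=0.\\
N(t)= && \#\{v: 1\le v\le m,\ Z_v\le t\}.\\
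A(t)= && \textstyle\int_0^t\gamma_{N(s)+1}\,ds,\ \hbox{ the total time on test up to } t.\\
T^*= && \max\{Z_k,\min\{T,Z_m\}\}.\\
J,\ W: && J=N(T^*),\quad W=A(T^*).\\
D_i: && \hbox{number of failures from cause $i$ up to } T^*;\ \ D=(D_1,\ldots,D_r).\\
M_j: && \hbox{a multinomial vector with $j$ trials and probabilities } p_1,\ldots,p_r.\\
e_i: && \hbox{$i$-th unit vector of } \mathbb R^r.\\
E[\xi;H]= && E[\xi\one_H],\ \hbox{ where $\one_H$ is the indicator of the event } H.
\end{eqnarray*}

\subsection{\sc Model, MLEs and Bayes estimators}

A \emph{scheme} consists of integers $1\le k<m\le n$, non-negative integers $R_1,\ldots,R_m$ with sum $n-m$, and a time $0<T<\infty$. Each of $n$ independent units fails at the minimum of $r$ independent exponential lifetimes with means $\theta_1,\ldots,\theta_r$. At the $v$-th failure, $R_v$ randomly chosen survivors are withdrawn. Observation ends at $T^*$, so that $k\le J\le m$.

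The likelihood is proportional to $\lambda_1^{D_1}\cdots\lambda_r^{D_r}e^{-\lambda W}$, and $(D,W)$ is sufficient. We use the following standard facts, see \cite{BC,KK}. The normalized spacings $\gamma_v(Z_v-Z_{v-1})$, $1\le v\le m$, are independent exponential variables with rate $\lambda$. Given the failure times, $D$ is distributed as $M_J$. The distribution of $(J,W)$ has the form $\lambda^je^{-\lambda w}\mu(dj,dw)$, with $\mu$ free of the parameters. Consequently, if $h(J,W)$ is integrable for all $\lambda>0$, then
\begin{equation}\label{score}
\frac{d}{d\lambda}E[h(J,W)]=E\Big[\Big(\frac J\lambda-W\Big)h(J,W)\Big].
\end{equation}
The multinomial probabilities also give, for any function $f$,
\begin{equation}\label{shift}
E[D_i\,f(D-e_i)\mid J=j]=j\,p_i\,E[f(M_{j-1})].
\end{equation}
Here and below, a term $D_if(D-e_i)$ is zero when $D_i=0$.

The MLE of $\theta_i$ exists when $D_i>0$, and it is $\widehat\theta_i=W/D_i$. For $a_0,a_1,\ldots,a_r>0$ and $b_0\ge0$, the Beta-Gamma prior makes $\lambda$ and $(p_1,\ldots,p_r)$ independent. The density of $\lambda$ is proportional to
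$$
\pi_0(\lambda)=\lambda^{a_0-1}e^{-b_0\lambda},
$$
and $(p_1,\ldots,p_r)$ is Dirichlet$(a_1,\ldots,a_r)$. The prior is improper if $b_0=0$. With $a=a_1+\cdots+a_r$, the posterior mean of $\theta_i$ is finite on the event $\Ev_i=\{a_i+D_i>1\}$, where it equals
\begin{equation}\label{bayes}
\widehat\theta_{iB}=\frac{W+b_0}{a_0+J-1}\cdot\frac{a+J-1}{a_i+D_i-1}.
\end{equation}
As in \cite{KK}, we call (\ref{bayes}) the Bayes estimator. The MLE is the special case
\begin{equation}\label{match}
a_0=r,\qquad b_0=0,\qquad a_1=\cdots=a_r=1,
\end{equation}
for which $\Ev_i=\{D_i>0\}$. When $r=2$ this is the matching prior of \cite{KK}.

To compare (\ref{bayes}) with another estimator $\delta=(\delta_1,\ldots,\delta_r)$, we count the squared error of each coordinate whenever that coordinate of (\ref{bayes}) exists:
\begin{equation}\label{risk}
\Risk(\delta)=\sum_{i=1}^rE[(\delta_i-\theta_i)^2;\Ev_i].
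\end{equation}
An estimator \emph{dominates} another if its risk is never larger and is smaller for some parameter value. An estimator is \emph{admissible} if none dominates it. Since $W\le A(Z_m)$, the risk of (\ref{bayes}) is finite.

\section{\sc Main Result: Admissibility of the Bayes Estimators and the MLEs}

\begin{theorem}\label{T1}
For every $r\ge1$ and every scheme, $\widehat\theta_B=(\widehat\theta_{1B},\ldots,\widehat\theta_{rB})$ is admissible if and only if
$$
a_0=2,\qquad\hbox{or}\qquad a_0>2\ \hbox{ and }\ b_0>0.
$$
In the remaining cases, put $j=k$ and $H=\{Z_k>T\}$ if $a_0<2$, and put $j=m$ and $H=\{Z_m\le T\}$ if $a_0>2$. Then the estimator with coordinates
\begin{equation}\label{improve}
\widehat\theta_{iB}+\varepsilon\,W\,\frac{D_i(a_i+D_i-1)}{j(a+j-1)}\,\one_H,
\qquad \varepsilon=\frac1{j+1}-\frac1{a_0+j-1},
\end{equation}
has risk smaller by at least $\varepsilon^2E[W^2;H]>0$ at every parameter value.
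\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{corollary}\label{C1}
For every scheme, the MLE $\widehat\theta=(\widehat\theta_1,\ldots,\widehat\theta_r)$ is admissible if and only if $r=2$. For $r\ge3$ it is dominated by
\begin{equation}\label{three}
\frac W{D_i}+\frac{(r-2)\,W D_i^2}{m(m+1)(m+r-1)^2}\,\one_{\{J=m\}},\qquad i=1,\ldots,r.
\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem \ref{T1} to (\ref{match}).
\end{proof}

For $r\ge3$ this is a Stein effect, because no coordinate can be improved on its own.

\begin{corollary}\label{C2}
If $r\ge2$, then for every scheme and every $i$, the estimator $\widehat\theta_i$ is admissible for the conditional mean squared error $E[(\delta_i-\theta_i)^2\mid D_i>0]$.
\end{corollary}
\begin{proof}
Take $a_0=2$, $b_0=0$, $a_i=1$ and $a_l=1/(r-1)$ for the other causes $l$. Then $\widehat\theta_{iB}=\widehat\theta_i$ and $\Ev_i=\{D_i>0\}$. An improvement on $\widehat\theta_i$ would improve the vector $\widehat\theta_B$, which is admissible.
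\end{proof}

\noindent{\bf Comment:} The informative prior of \cite{KK} has $a_0=46/13$ and $b_0=1$, so its Bayes estimator is admissible. By Corollary \ref{C2}, however, its simulated advantage over the MLE is reversed at some other parameter values, and no other prior can give a uniform advantage. Note also that a vague proper prior, say with $a_0=b_0=0.001$, gives an inadmissible estimator of the mean lifetimes. This is possible because its Bayes risk is infinite.

\section{\sc Scheme-free Improvements}

The MLE and the Bayes estimators can be computed from $(D,W)$ alone, whereas (\ref{three}) also needs $m$. A \emph{scheme-free} estimator is a Borel function $\delta(D,W)$ which is the same for all schemes. Since $(D,W)$ is equivalent to the likelihood function up to a constant factor, these are the estimators that obey the likelihood principle. In this section the risk is (\ref{risk}) with $\Ev_i=\{D_i>0\}$. For a vector $d$ of non-negative integers, put
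$$
S(d)=\sum_{l=1}^r(d_l+1)(d_l+2)(d_l+3)(d_l+4).
$$

\begin{theorem}\label{T2}
A scheme-free estimator which dominates the MLE under every scheme exists if and only if $r=1$ or $r\ge5$. More precisely:
\begin{enumerate}
\item[(a)] If $r=1$, then under every scheme $W/(J+1)$ is admissible, and its risk is strictly smaller than that of $W/J$ at every parameter value.
\item[(b)] If $2\le r\le4$, and a scheme-free $\delta$ satisfies $\Risk(\delta)\le\Risk(\widehat\theta)$ for all schemes and all parameter values, then $\delta_i=\widehat\theta_i$ almost surely on $\{D_i>0\}$, for every $i$.
\item[(c)] If $r\ge5$ and $0<c<r-14/3$, then the estimator
\begin{equation}\label{five}
\widetilde\theta_i=\frac W{D_i}\Big(1+\frac{c\,D_i^3}{S(D-e_i)}\Big),\qquad i=1,\ldots,r,
\end{equation}
has strictly smaller risk than the MLE, for every scheme and every parameter value.
\end{enumerate}
\end{theorem}
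\begin{proof}
See the Appendix.
\end{proof}

\noindent{\bf Comment:} The improvement for one cause shrinks the MLE, while (\ref{three}) and (\ref{five}) enlarge it. The thresholds have the following informal explanation. For a fixed scheme, the experiment behaves like Type-II censoring at the $k$-th failure when $\lambda$ is small, and at the $m$-th failure when $\lambda$ is large. These two ends require $a_0\ge2$ and $a_0\le2$, respectively, when $b_0=0$, and the MLE has $a_0=r$. A scheme-free estimator must in addition work for schemes in which $W$ is almost constant and the $D_i$ are almost independent Poisson variables. Those schemes rule out $r=3$ and $r=4$.

\section{\sc Conditional Risk}

One may prefer to judge the vector of MLEs only when all its coordinates exist. Let $\Ev=\{D_1>0,\ldots,D_r>0\}$, which has positive probability if and only if $m\ge r$, and put
$$
\Risk^*(\delta)=E\Big[\sum_{i=1}^r(\delta_i-\theta_i)^2\ \Big|\ \Ev\Big].
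$$
The conclusions are unchanged, except in the degenerate case $m=r$, where $\Ev$ forces every $D_i$ to be 1.

\begin{theorem}\label{T3}
Let the risk be $\Risk^*$.
\begin{enumerate}
\item[(a)] For a scheme with $m\ge r$, the MLE is admissible if and only if $r=2$ or $m=r$.
\item[(b)] A scheme-free estimator which dominates the MLE under every scheme with $m>r$ exists if and only if $r=1$ or $r\ge5$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\section{\sc Conclusion}

We have determined when the MLEs and the Beta-Gamma Bayes estimators of exponential mean lifetimes are admissible under generalized progressive hybrid censoring. The customary case of two causes turns out to be the only one in which the vector of MLEs is admissible for every scheme. With a single cause, $W/(J+1)$ is always preferable to $W/J$ under squared error loss. With five or more causes there is again one formula which improves on the MLEs under all schemes, and with three or four causes there is none.

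For fixed $r\ge3$ our corrections have relative size of order $1/J$. We do not claim that the gains are large, or that (\ref{three}) and (\ref{five}) are themselves admissible. It would be interesting to know for which $r\ge5$ a scheme-free improvement can be chosen to be admissible under every scheme. The case of Weibull lifetimes with an unknown shape parameter also remains open.

\section*{Appendix: The Proofs of the Theorems}

Throughout, $X=\lambda W$.

\noindent{\sc Proof of Theorem \ref{T1}:} \emph{Admissibility.} The stated condition on $(a_0,b_0)$ is equivalent to
\begin{equation}\label{karlin}
\int_0^1\frac{d\lambda}{\pi_0(\lambda)}=\int_1^\infty\frac{d\lambda}{\pi_0(\lambda)}=\infty.
\end{equation}
Assume (\ref{karlin}), and suppose that $\widehat\theta_B+g$ dominates $\widehat\theta_B$. By the Rao-Blackwell theorem we may take $g$ to be a function of $(D,W)$, and we set $g_i=0$ outside $\Ev_i$. At every parameter value we have $E[g_i^2]<\infty$ and
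\begin{equation}\label{diff}
\sum_iE[g_i^2]\le2\sum_iE\Big[g_i\Big(\frac1{\lambda p_i}-\widehat\theta_{iB}\Big)\Big].
\end{equation}

Keep $\lambda$ fixed, let $p$ be Dirichlet$(a_1,\ldots,a_r)$, and write $\overline E$ for the resulting expectation. The distribution of $(J,W)$ is unchanged, and that of $D$ given $(J,W)$ is free of $\lambda$. On $\Ev_i$,
$$
\overline E\Big[\frac1{p_i}\ \Big|\ D,W\Big]=\kappa_i,\qquad\hbox{where }\ \kappa_i=\frac{a+J-1}{a_i+D_i-1}.
$$
Put $\kappa_i=0$ outside $\Ev_i$. Since $D$ takes finitely many values, $\kappa_i$ is bounded and $\overline E[g_i^2]<\infty$. We may therefore average (\ref{diff}) over $p$. With
$$
u=\frac{\sum_i\kappa_ig_i}{a_0+J-1},\qquad\Psi(\lambda)=\pi_0(\lambda)\,\overline E[u],
$$
we obtain from (\ref{bayes}) and (\ref{score})
\begin{equation}\label{psi}
\sum_i\overline E[g_i^2]\le2\,\overline E\Big[u\Big(\frac{a_0+J-1}\lambda-W-b_0\Big)\Big]=\frac{2\Psi'(\lambda)}{\pi_0(\lambda)}.
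\end{equation}

By the Cauchy-Schwarz inequality, $(\overline E[u])^2\le C\sum_i\overline E[g_i^2]$ for a constant $C$ free of $\lambda$. Hence $\Psi'\ge\Psi^2/(2C\pi_0)$. If $\Psi(x)>0$ for some $x$, then $\Psi>0$ on $[x,\infty)$, and integration of $(-1/\Psi)'$ gives
$$
\frac1{\Psi(x)}\ge\int_x^\infty\frac{d\lambda}{2C\pi_0(\lambda)}=\infty,
$$
which is impossible. If $\Psi(x)<0$, integration over $(0,x]$ gives the same contradiction. Thus $\Psi\equiv0$, and (\ref{psi}) shows that $g=0$ almost surely under $\overline E$. The distribution of $(D,W)$ has the same null sets under $\overline E$ as at each parameter value. So the two risks coincide, contrary to assumption.

\emph{Inadmissibility.} Let $a_0<2$, or let $a_0>2$ and $b_0=0$. Take $j$, $H$ and $\varepsilon$ as in the theorem, and put $\nu=a_0+j-1$. The number $\varepsilon$ has the sign of $a_0-2$, so $\varepsilon b_0\le0$.

On $H$ we have $J=j$ and $X=\lambda A(Z_j)$. The variable $A(Z_j)$ is the sum of the first $j$ normalized spacings, and $Z_j/A(Z_j)$ is a function of their proportions. Hence $\lambda A(Z_j)$ has the Gamma$(j,1)$ distribution and is independent of $Z_j/A(Z_j)$. Given this ratio, $H$ has the form $\{\lambda A(Z_j)\le x_0\}$ if $\varepsilon>0$, and $\{\lambda A(Z_j)>x_0\}$ if $\varepsilon<0$. Since
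$$
\int_0^{x_0}(j+1-x)x^je^{-x}dx=x_0^{j+1}e^{-x_0}=-\int_{x_0}^\infty(j+1-x)x^je^{-x}dx,
$$
we have in both cases
\begin{equation}\label{tail}
\frac\varepsilon\lambda\,E[W;H]\ge\frac\varepsilon{j+1}\,E[W^2;H].
\end{equation}

For later use we include a function $\iota$ with values in $\{0,1\}$; the estimator (\ref{improve}) corresponds to $\iota\equiv1$. Put
\begin{equation}\label{iota}
g_i=\varepsilon\,W\,\frac{D_i(a_i+D_i-1)}{j(a+j-1)}\,\iota(D-e_i)\,\one_H,\qquad\bar\iota=E[\iota(M_{j-1})].
\end{equation}
Note that $g_i^2\le\varepsilon^2W^2(D_i/j)\,\iota(D-e_i)\one_H$. Conditioning on the failure times and using (\ref{shift}), we get
\begin{gather*}
\sum_iE[g_i^2]\le\bar\iota\,\varepsilon^2E[W^2;H],\qquad
\sum_i\theta_iE[g_i]=\bar\iota\,\frac\varepsilon\lambda\,E[W;H],\\
\sum_iE[g_i\widehat\theta_{iB}]=\bar\iota\,\frac\varepsilon\nu\,E[W(W+b_0);H].
\end{gather*}
Together with (\ref{tail}) and $\varepsilon b_0\le0$, this gives
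\begin{equation}\label{gain}
\Risk(\widehat\theta_B+g)-\Risk(\widehat\theta_B)
\le\bar\iota\Big(\varepsilon^2+\frac{2\varepsilon}\nu-\frac{2\varepsilon}{j+1}\Big)E[W^2;H]
=-\bar\iota\,\varepsilon^2E[W^2;H].
\end{equation}
This completes the proof. \qed

For Theorem \ref{T2} we need three lemmas. Put
$$
Y=\lambda T\,\gamma_{N(T)+1}\,\one_{\{N(T)\ge k\}}.
$$
By a change of time scale, the distribution of $(J,X,Y)$ depends on $\lambda$ and $T$ only through $t=\lambda T$.

\begin{lemma}\label{L1}
For every real sequence $(\psi_j)_{j\ge1}$,
\begin{align}
E[(J-X)\psi_J]&=E[Y(\psi_{J+1}-\psi_J)],\label{id0}\\
E[(J+1-X)X\psi_J]&=E[Y\psi_J+XY(\psi_{J+1}-\psi_J)].\label{id1}
\end{align}
\end{lemma}
\begin{proof}
Let $h(j,x)$ be $\psi_j$ or $x\psi_j$, and let $h_x$ be its derivative in $x$. We compute $t\frac d{dt}E[h(J,X)]$ in two ways. Varying $\lambda$ with $T$ fixed, (\ref{score}) gives
$$
E[(J-X)h(J,X)+Xh_x(J,X)].
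$$
Now take $\lambda=1$ and vary $T$. Both $N$ and $A$ are constant after $Z_m$, so $(J,X)$ is the value of $(N,A)$ at time $\max\{T,Z_k\}$. At time $s$, the process $A$ grows at speed $\gamma_{N(s)+1}$, and $N$ jumps with intensity $\gamma_{N(s)+1}$. With $\mathcal Lh(j,x)=h_x(j,x)+h(j+1,x)-h(j,x)$, it follows that
$$
E[h(J,X)]=E[h(k,A(Z_k))]+\int_0^TE\big[\gamma_{N(s)+1}\,\mathcal Lh(N(s),A(s));\ N(s)\ge k\big]\,ds.
$$
The integrand is continuous in $s$, so the derivative in question also equals $E[Y\,\mathcal Lh(J,X)]$. Equating the two expressions gives (\ref{id0}) and (\ref{id1}).
\end{proof}

\begin{lemma}\label{L2}
Let $\lambda=1$, and write $N=N(T)$, $A=A(T)$ and $y_j=T\gamma_{j+1}$. Let $1\le j\le m-1$, and let $V$ be independent of the data with density $(j+1)(1-v)^j$ on $(0,1)$. Then for every Borel function $h\ge0$,
$$
E[h(A);N=j+1]=\frac{y_j}{j+1}\,E\big[h(A-V\zeta)\,e^{V\zeta};\ N=j\big],\qquad\hbox{where }\ \zeta=A-y_{j+1}.
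$$
Moreover, $0\le\zeta\le A$ on $\{N=j\}$.
\end{lemma}
\begin{proof}
On $\{N=j\}$, the vector $(Z_1,\ldots,Z_j)$ has sub-density $\gamma_1\cdots\gamma_j\,e^{-A_j(z)}$ on the set $0<z_1<\cdots<z_j<T$, where
$$
A_j(z)=\sum_{v=1}^j(1+R_v)z_v+y_j
$$
is the value of $A$. In particular $A\ge y_j\ge y_{j+1}\ge0$, which proves the last assertion.

In the corresponding integral over $\{N=j+1\}$, substitute $z_{j+1}=bT$ and $z_v=bz_v'$ for $v\le j$. Then $0<b<1$ and $0<z'_1<\cdots<z'_j<T$, and the Jacobian is $Tb^j$. Since $\gamma_{j+1}=\gamma_{j+2}+1+R_{j+1}$,
$$
A_{j+1}(z)=bA_j(z')+(1-b)y_{j+1}.
$$
Therefore
$$
E[h(A);N=j+1]=y_j\int_0^1b^j\,E\big[h(A-(1-b)\zeta)\,e^{(1-b)\zeta};\ N=j\big]\,db,
$$
which is the required formula with $v=1-b$.
\end{proof}

\begin{lemma}\label{L3}
Let $\ell\in\{3,4\}$. Suppose that $\psi_j\ge0$ and $(j+1)\psi_j\le(j+1+\ell)\psi_{j+1}$ for all $j\ge1$. Then, for every scheme and every $\lambda$,
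$$
E[X^2\psi_J]\le E\big[(J+\ell+\tfrac23)X\psi_J\big].
$$
\end{lemma}
\begin{proof}
Take $\lambda=1$, use the notation of Lemma \ref{L2}, and put $\tau=\ell-\frac13$. By (\ref{id1}), the right side minus the left side equals
$$
E\big[(\tau X+\tfrac13Y)\psi_J\big]+E\big[Y\{\tfrac23\psi_J-X(\psi_J-\psi_{J+1})\}\big].
$$
We have $(J,X,Y)=(j,A,y_j)$ on $\{N=j\}$ for $k\le j\le m$. Also $y_m=0$, and $Y=0$ on $\{N<k\}$. Discarding the event $\{N\le k\}$ from the first expectation, we get the lower bound
$$
\sum_{j=k}^{m-1}\Big(\psi_{j+1}E\big[\tau A+\tfrac13y_{j+1};N=j+1\big]
+y_jE\big[\tfrac23\psi_j-A(\psi_j-\psi_{j+1});N=j\big]\Big).
$$
By Lemma \ref{L2}, it is enough to show that for $j\ge1$ and $0\le z\le x$,
\begin{equation}\label{point}
\frac{\psi_{j+1}}{j+1}\,Q(x,z)+\tfrac23\psi_j-x(\psi_j-\psi_{j+1})\ge0,
\end{equation}
where
$$
Q(x,z)=E\big[\{\tau(x-Vz)+\tfrac13(x-z)\}e^{Vz}\big]\ge0.
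$$

This is clear if $\psi_j\le\psi_{j+1}$. Otherwise we use $\psi_j\ge\psi_{j+1}$ and $\psi_j-\psi_{j+1}\le\ell\psi_{j+1}/(j+1)$, and see that (\ref{point}) follows from
\begin{equation}\label{point2}
Q(x,z)+\tfrac23(j+1)-\ell x\ge0.
\end{equation}
The derivative of the left side in $x$ is $\ell(E[e^{Vz}]-1)\ge0$, so we may take $x=z$. Using $e^{Vz}\ge1+Vz$ and $j\ge1$,
$$
Q(z,z)=\tau z\,E[(1-V)e^{Vz}]\ge\tau z\,\frac{j+1}{j+2}\Big(1+\frac z{j+3}\Big)\ge\frac{2\tau z}3+\frac{\tau z^2}{3(j+1)}.
$$
Hence the left side of (\ref{point2}) is at least
$$
\frac{\tau z^2}{3(j+1)}-\Big(\ell-\frac{2\tau}3\Big)z+\frac{2(j+1)}3.
$$
This quadratic is non-negative provided $(\ell-2\tau/3)^2\le8\tau/9$. The condition reads $121/81\le192/81$ for $\ell=3$, and $196/81\le264/81$ for $\ell=4$.
\end{proof}

\noindent{\sc Proof of Theorem \ref{T2}(a):} The estimator $W/(J+1)$ is (\ref{bayes}) with $r=1$, $a_0=2$ and $b_0=0$, so it is admissible. Put
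$$
\alpha_j=\frac1{j(j+1)^2},\qquad\beta_j=\frac1{j(j+1)}.
$$
Comparing the coefficients of the powers of $X$, one checks that
$$
\Big(\frac XJ-1\Big)^2-\Big(\frac X{J+1}-1\Big)^2=\frac{(X-J)^2}{J^2(J+1)}+\alpha_JX(X-J-1)+\beta_J(X-J).
$$
By Lemma \ref{L1}, the last two terms together have expectation
$$
E[XY(\alpha_J-\alpha_{J+1})]+E[Y(\beta_J-\beta_{J+1}-\alpha_J)].
$$
This is non-negative, because $\alpha_j$ decreases and $\beta_j-\beta_{j+1}=2/\{j(j+1)(j+2)\}\ge\alpha_j$. Therefore
$$
\Risk\Big(\frac WJ\Big)-\Risk\Big(\frac W{J+1}\Big)\ge\theta_1^2\,E\Big[\frac{(X-J)^2}{J^2(J+1)}\Big],
$$
and the right side is positive. \qed

\noindent{\sc Proof of Theorem \ref{T2}(b):} Put $g_i(d,w)=\delta_i(d,w)-w/d_i$ if $d_i>0$, and $g_i(d,w)=0$ otherwise. We proceed in three steps.

\emph{Step 1: a bound for a fixed scheme.} Define the following functions of $(\lambda_1,\ldots,\lambda_r)$:
$$
G=\sum_iE[g_i^2],\qquad F_i=E[g_i/D_i;D_i>0],\qquad\sigma_i=E[D_i^{-2};D_i>0].
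$$
Since $\delta$ has finite risk, $G$ is finite. Each of $G$ and $F_i$ is a finite sum of terms $\lambda_1^{d_1}\cdots\lambda_r^{d_r}L_d(\lambda)$, where $L_d$ is a Laplace transform converging absolutely for all $\lambda>0$. In $F_i$ only terms with $d_i\ge1$ occur. So these functions extend smoothly to $\Omega=[0,\infty)^r\setminus\{0\}$, and $F_i=0$ when $\lambda_i=0$.

Differentiation of the likelihood gives $\partial F_i/\partial\lambda_i=E[g_i(\theta_i-\widehat\theta_i);D_i>0]$. The hypothesis and the Cauchy-Schwarz inequality therefore give
$$
G\le2\sum_i\frac{\partial F_i}{\partial\lambda_i},\qquad F_i^2\le\sigma_i\,E[g_i^2].
$$
Let $h$ be a Lipschitz function with compact support in $\Omega$, and let $h_i=\partial h/\partial\lambda_i$. Integration by parts produces no boundary term, and so
$$
\int_\Omega h^2G\le-4\int_\Omega h\sum_iF_ih_i\le4\Big(\int_\Omega h^2G\Big)^{1/2}\Big(\int_\Omega\sum_i\sigma_ih_i^2\Big)^{1/2}.
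$$
Consequently
\begin{equation}\label{energy}
\int_\Omega h^2G\le16\int_\Omega\sum_i\sigma_ih_i^2.
\end{equation}

\emph{Step 2: a sequence of schemes.} Fix $w>0$. Consider the schemes with $k=1$, $m=n$, no withdrawals and $T=w/n$, as $n\to\infty$. Denote the corresponding $G$ by $G_{n,w}$. Outside the event $\{Z_1>T\}$, which has probability $e^{-\lambda w}$, the count $D_i$ is the number of units failing from cause $i$ by time $T$. That number is binomial, and it converges in distribution to a Poisson variable $P_i$ with mean $\lambda_iw$. We have
$$
\frac1{x^2}\le\frac6{(x+1)(x+2)}\ \ (x\ge1),\qquad E\Big[\frac1{(P_i+1)(P_i+2)}\Big]\le\frac1{(\lambda_iw)^2},\qquad e^{-\lambda w}\le\frac1{(\lambda_iw)^2}.
$$
Thus $\sigma_i\le1$ and $\limsup_n\sigma_i\le7/(\lambda_iw)^2$.

Take $h=\eta(\rho)$, where $\rho=(\sum_i\lambda_i^4)^{1/4}$ and $\eta(\rho)=\max\{0,1-|\log\rho|/L\}$ for some $L>0$. Then $h_i=\eta'(\rho)\lambda_i^3/\rho^3$, so that
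$$
\sum_ih_i^2\le\eta'(\rho)^2,\qquad\sum_i\frac{h_i^2}{\lambda_i^2}=\frac{\eta'(\rho)^2}{\rho^2}.
$$
The volume of $\{\rho\le x\}$ is proportional to $x^r$. Applying the reverse Fatou lemma to (\ref{energy}), we find a constant $C$, depending only on $r$ and $w$, such that
$$
\limsup_{n\to\infty}\int_\Omega h^2G_{n,w}\le C\int_0^\infty\eta'(\rho)^2\min\{\rho^{r-1},\rho^{r-3}\}\,d\rho\le C\int_0^\infty\eta'(\rho)^2\rho\,d\rho=\frac{2C}L.
$$
The second inequality is where $2\le r\le4$ is used. For large $L$ we have $h\ge\frac12$ on $[1,2]^r$. Letting $L\to\infty$, we conclude that
\begin{equation}\label{zero}
\lim_{n\to\infty}\int_{[1,2]^r}G_{n,w}=0\qquad\hbox{for every } w>0.
\end{equation}

\emph{Step 3: identification of $\delta$.} Fix $i$ and $d$ with $d_i\ge1$. Put $j=d_1+\cdots+d_r$ and $f(x)=\min\{1,g_i(d,x)^2\}$, and let $n\ge2j$. If exactly $j$ units fail by time $T$, at the times $T(1-u_1),\ldots,T(1-u_j)$, then $W=w\,q_n(u)$, where
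$$
q_n(u)=1-\frac{u_1+\cdots+u_j}n\in[\tfrac12,1].
$$
Keeping only such outcomes with $D=d$, we have on $[1,2]^r$
$$
G_{n,w}\ge\binom nj\Big(\frac wn\Big)^je^{-2rw}\,I_n(w),\qquad\hbox{where }\ I_n(w)=\int_{[0,1]^j}f(w\,q_n(u))\,du.
$$
The factor in front of $I_n(w)$ has a positive limit, so (\ref{zero}) gives $I_n(w)\to0$ for every $w$. As $I_n\le1$, also $\int_0^{2x}I_n(w)\,dw\to0$ for every $x>0$. On the other hand, $\int_0^{2x}f(wq)\,dw\ge\int_0^xf(w)\,dw$ whenever $\frac12\le q\le1$. Hence $f=0$ almost everywhere. Under every scheme $J\ge1$ and $W$ has a density, so $g_i(D,W)=0$ almost surely. \qed

\noindent{\sc Proof of Theorem \ref{T2}(c):} Put $s(x)=(x+1)(x+2)(x+3)(x+4)$ and $\phi=1/S$. Let $d$ have coordinate sum $j\ge1$. If $d_i\ge1$, then
$$
S(d-e_i)=S(d)-\frac{4s(d_i)}{d_i+4}\ge\frac{d_i}{d_i+4}\,S(d).
$$
Using also $x(x+4)\le(x+1)(x+3)$, we obtain
$$
d_i\{\phi(d-e_i)-\phi(d)\}\le\frac{4s(d_i)}{S(d)^2},\qquad
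d_i^4\phi(d-e_i)^2\le\frac{d_i^2(d_i+4)^2}{S(d)^2}\le\frac j{j+2}\cdot\frac{s(d_i)}{S(d)^2}.
$$
Summation over $i$ gives
\begin{equation}\label{phi}
\sum_id_i\phi(d-e_i)\le(j+4)\phi(d),\qquad\sum_id_i^4\phi(d-e_i)^2\le\frac j{j+2}\,\phi(d).
\end{equation}

Fix the parameter value, and put
$$
\Phi_j=E[\phi(M_j)],\qquad\psi_j=j\Phi_{j-1},\qquad\omega_j=\frac j{j+2}\,\Phi_j.
$$
By (\ref{shift}) and the first inequality in (\ref{phi}), $j\Phi_{j-1}\le(j+4)\Phi_j$. It follows that $(\psi_j)$ satisfies the hypothesis of Lemma \ref{L3} with $\ell=3$, and $(\omega_j)$ satisfies it with $\ell=4$.

We have $\widetilde\theta_i-\widehat\theta_i=cWD_i^2\phi(D-e_i)$. By (\ref{shift}),
$$
\sum_iE[D_i\phi(D-e_i)\mid J=j]=\psi_j,\qquad\sum_i\frac1{p_i}E[D_i^2\phi(D-e_i)\mid J=j]=(j+r-1)\psi_j.
$$
Expanding the squares, and using the second inequality in (\ref{phi}) and then Lemma \ref{L3} twice, we get
\begin{align}
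\lambda^2\{\Risk(\widetilde\theta)-\Risk(\widehat\theta)\}
&\le c^2E[X^2\omega_J]+2c\,E[X^2\psi_J-(J+r-1)X\psi_J]\nonumber\\
&\le c^2E\big[(J+\tfrac{14}3)X\omega_J\big]-2c\,(r-\tfrac{14}3)\,E[X\psi_J].\label{final}
\end{align}
Since $\phi$ decreases in each coordinate, $\Phi_j\le\Phi_{j-1}$. Hence $(j+\frac{14}3)\omega_j\le2j\Phi_j\le2\psi_j$ for $j\ge1$. So (\ref{final}) is at most $-2c\,(r-\frac{14}3-c)\,E[X\psi_J]$, which is negative. \qed

\noindent{\sc Proof of Theorem \ref{T3}:} If two estimators agree outside $\Ev$, the difference of their risks $\Risk$ is $P(\Ev)$ times the difference of their risks $\Risk^*$. Any competitor of (\ref{bayes}) can be redefined to agree with (\ref{bayes}) outside $\Ev$, without changing $\Risk^*$. So admissibility for $\Risk$ implies admissibility for $\Risk^*$. This settles $r=2$ in (a). It also gives the cases $2\le r\le4$ of (b), because the proof of Theorem \ref{T2}(b) needs only schemes with $m$ large. For $r=1$ the two risks are the same.

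Let $r\ge3$. If $m=r$, then on $\Ev$ we have $J=r$, every $D_i=1$ and $\widehat\theta_i=W$. There the MLE coincides with (\ref{bayes}) for $a_0=2$, $b_0=0$ and $a_1=\cdots=a_r=r-1$, so it is admissible. If $m>r$, use (\ref{iota}) with the prior (\ref{match}), and let $\iota(d)$ be the indicator that all coordinates of $d$ are positive. Then $g$ vanishes outside $\Ev$ and $\bar\iota>0$, so (\ref{gain}) shows that the MLE is inadmissible. This proves (a).

Finally let $r\ge5$ and $m>r$. Repeat the proof of Theorem \ref{T2}(c) for the correction $cWD_i^2\phi(D-e_i)$, now with $\phi=\iota/S$. This correction vanishes outside $\Ev$. The inequalities (\ref{phi}) remain true: both sides vanish if $\iota(d)=0$, and the left sides can only decrease if $\iota(d)=1$. The correction also vanishes when $J\le r$. We may therefore set $\omega_j=0$ for $j\le r$, which preserves the hypothesis of Lemma \ref{L3}, and (\ref{final}) still holds.

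If $d$ has positive coordinates with sum $j>r$, then its coordinates exceeding 1 sum to at least $j-r+1$. Hence $\sum_id_i\phi(d-e_i)\ge(j-r+1)\phi(d)$, and so $\psi_j\ge(j-r+1)\Phi_j$. Thus for $j>r$,
$$
(j+\tfrac{14}3)\,\omega_j\le2j\Phi_j\le\frac{2j}{j-r+1}\,\psi_j\le(r+1)\psi_j.
$$
As $m>r$, we have $E[X\psi_J]>0$. So (\ref{final}) is negative for $0<c<2(r-\frac{14}3)/(r+1)$, which proves (b). \qed

\end{document}
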